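# Small Reserve Experiments Reveal Every Bidder in a First Price Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A publisher who tunes the reserve price of a first-price auction tries a few nearby reserves and records the winning bids. Gradient methods use such an experiment to estimate one derivative of the revenue curve. We show that it determines the whole market above those reserves, provided bidders have independent private values and respond in equilibrium. Consider a generic smooth market of $n$ asymmetric bidders who share a top bid, and draw $2n+1$ reserves from an arbitrarily short window. The resulting winning-bid distributions identify $n$ and every bidder's value distribution above the window, without bidder identities or losing bids. The inversion is stable: $N$ auctions per reserve give these distributions and the revenue curve with error $N^{-1/2+o(1)}$, and hence a reserve that is globally near-optimal above the window. Identification fails with a single reserve, and it fails in second-price auctions.

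## 1 Introduction

A publisher selling through a first-price auction controls the reserve and often observes only the winning bid. Feng, Lahaie, Schneider and Ye [5] proposed to optimize the reserve by applying small random shocks to it and following the estimated gradient of revenue. Because asymmetric equilibria have no closed form, they merge all bidders into one representative bidder with an unknown response function. Their guarantee is convergence to a stationary point.

We ask how much information such an experiment contains. At first sight it contains little. The distribution function of the winning bid is a product of unknown factors, the number of factors is unknown, and each bidder shades in a way that depends on all the others.

Shading is in fact what makes recovery possible. In a second-price auction, the reserve only truncates the data. In a first-price auction it also moves bids far above it, by amounts that differ between bidders. Each reserve therefore superimposes the same $n$ unknown functions in a different alignment. We prove that $2n+1$ alignments separate them.

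### Our Results

Fix a window of reserves, however short.

- **Identification (Theorem 3.1).** For a generic market and almost every choice of $2n+1$ reserves in the window, winning bids determine the number of bidders and all value distributions above the window, up to relabeling. In this sense the reduction to a single bidder in [5] loses nothing.
- **Global optimization (Corollary 3.3).** The inverse map is Hölder continuous at the true market with every exponent below one. The seller thus learns, at a nearly parametric rate, the revenue at reserves far from any that were tried. Revenue need not be concave or unimodal.
- **Both ingredients are needed (Proposition 3.4).** One reserve does not determine the revenue curve, and neither does the same experiment in a second-price auction. With three or more bidders, second-price data at all reserves still do not determine the market.

The results have three limits. First, we compare markets in which every bidder's bids reach the same maximum. This always holds for two bidders with values above the window, and it holds for more bidders when their highest values are close. Second, genericity requires these highest values to be distinct, so a true market with exactly common support is not covered. Third, the constants depend on the market and the reserves, and we make no claim of computational efficiency.

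### Related Work

The structural analysis of first-price bids goes back to Guerre, Perrigne and Vuong [8]. See [1] for counterfactual reserves with symmetric bidders. For asymmetric bidders, Athey and Haile [2] identify the market from the winning bid *and the winner's identity*, and Cherapanamjeri et al. [4] give finite-sample guarantees for such data. Lamy [11] obtains identification without identities from the full vector of bids. Tang and Wang [16] design mechanisms that are robust to what one anonymous order statistic leaves undetermined. Reserve learning in second-price auctions, as in [3], relies on truthful bids.

The closest work is by Guerre and Luo [7], who identify a *symmetric* market with an unknown number of bidders from winning bids alone. We know of no earlier result of this kind for an unknown number of distinct value distributions.

Several ideas are borrowed. Reading competition off the density at the top bid, and then enlarging an interval of identified quantiles, are ideas of [7], which builds on [9]. Our comparison lemma adapts Lebrun's sliding argument [13]. The monotone function $\psi$ in Appendix A.1 is the bid-to-value map of the pseudo bidder of Jin and Lu [10]. The dimension count for reserves follows Sontag [15], and linearization around a symmetric auction is due to Fibich and Gavious [6].

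## 2 Preliminaries

The seller announces a reserve $r\in(0,1)$ to $n\ge2$ risk-neutral bidders. Bidder $i$ has an independent standard exponential *type* $\sigma$ and value $v_i(\sigma)$. The function $v_i:[0,\infty)\to(0,1)$ is $C^\infty$, has $v_i'<0$, and tends to $0$. Equivalently, the distribution function $F_i$ defined by $F_i(v_i(\sigma))=e^{-\sigma}$ has a smooth positive density on $(0,\bar v_i]$, where $\bar v_i=v_i(0)$.

A *market* is a list $\mathbf v=(v_1,\dots,v_n)$. Markets with $n$ bidders carry the topology of $C^\infty$ convergence on compact intervals.

The seller sees only the winning bid, recorded as $0$ if there is no sale. Let $B_r$ be its distribution function and let $F=\prod_iF_i$. As in [5], revenue splits into a demand component and a bidding component:
$$\mu(r)=r(1-F(r))+E(r),\qquad E(r)=\int_r^1(1-B_r(b))\,db .$$

### Equilibrium Response

For $b\ge r$, let $G_i(b)$ be the probability that bidder $i$ does not bid above $b$. Put $H_i=\prod_{j\ne i}G_j$ and $\phi_i=v_i(-\log G_i)$. The *top bid* $\beta(r)$ is the least $b\ge r$ with $B_r(b)=1$. Derivatives in $b$ are right derivatives.

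**Fact 2.1** (Lebrun [12, 13]). *For each $r>0$ there is a unique equilibrium without overbidding. Each $G_i$ is continuous on $[r,\infty)$, piecewise $C^1$ on $(r,\infty)$, and strictly increasing until it reaches $1$. We have $G_i(r)=F_i(r)$ for all but at most one $i$. If $b>r$ and $G_i(b)<1$, then*
$$(\phi_i(b)-b)\,(\log H_i)'(b)=1. \tag{1}$$

Fix a window $I=(r_-,r_+)$ with $0<r_-<r_+<1$, and define
$$p_i(\beta)=\frac1{\bar v_i-\beta},\qquad s_i(\beta)=\frac1{n-1}\sum_kp_k(\beta)-p_i(\beta).$$

**Definition 2.2.** A market is *admissible* if $\beta(r_+)<\bar v_i$ and $s_i(\beta(r_+))>0$ for all $i$.

This says that every bidder has positive bid density at the top bid. It is an open condition, by Proposition 3.2(a) below. When all $\bar v_i$ exceed $r_+$, it holds if $n=2$ or if the $\bar v_i$ are equal.

In an admissible market, equilibrium is described by the initial value problem
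$$\dot\sigma_i=\frac1{n-1}\sum_ku_k-u_i,\qquad u_i=\frac1{v_i(\sigma_i)-\beta+t},\qquad\sigma_i(0)=0. \tag{2}$$

**Lemma 2.3.** *Let the market be admissible and $r\in I$. For $\beta=\beta(r)$, the maximal solution of (2) is $\sigma_i(t)=-\log G_i(\beta-t)$ on $[0,\beta-r)$. For every real $\beta\le\beta(r)$, the solution has $\dot\sigma_i>0$, and $\sigma_i$ reaches every $x$ with $v_i(x)>r$.*

Thus type $x$ of bidder $i$ bids $b_i(\beta,x)=\beta-\sigma_i^{-1}(x)$. This function is smooth, and for $\beta=\beta(r)$ it is defined exactly when $v_i(x)>r$. The seller observes only the sum
$$X(t)=-\log B_r(\beta-t)=\sum_i\sigma_i(t),\qquad\text{for which}\quad \dot X=\frac1{n-1}\sum_iu_i .$$

**Definition 2.4.** An admissible market is *separating* if the $\bar v_i$ are distinct and, for all $i\ne j$ and $x_i,x_j>0$, the function $\beta\mapsto b_i(\beta,x_i)-b_j(\beta,x_j)$ has no zero of infinite order in $\beta(I)$.

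The second condition excludes two types of different bidders that respond to the reserve identically to all orders.

**Theorem 2.5.** *For each $n$, separating markets form a dense $G_\delta$ set among admissible markets. Every admissible market with real-analytic $v_1>\dots>v_n$ is separating.*

The last class includes admissible markets of uniform distributions on distinct intervals $[0,\bar v_i]$.

## 3 Minimum Distance Framework

Fix constants $M_1,M_2,\dots$. Let $\mathcal M$ consist of the admissible markets, with any number of bidders, that satisfy $\|v_i\|_{C^k[0,k]}\le M_k$ for all $i,k$. Objects belonging to a second market $\tilde{\mathbf v}$ carry a tilde. Given reserves $r_1,\dots,r_L$, put
$$\operatorname{dist}(\tilde{\mathbf v},\mathbf v)=\max_l\|\tilde B_{r_l}-B_{r_l}\|_\infty .$$

**Theorem 3.1.** *Let $\mathbf v$ be a separating market with $n$ bidders, and let $L\ge2n+1$. For almost every $(r_1,\dots,r_L)\in I^L$, every class $\mathcal M$ and every $\gamma\in(0,1)$, there are $C,\varepsilon_0>0$ with the following property. If $\tilde{\mathbf v}\in\mathcal M$ and $\operatorname{dist}(\tilde{\mathbf v},\mathbf v)\le\varepsilon\le\varepsilon_0$, then $\tilde{\mathbf v}$ has $n$ bidders and, after relabeling,*
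$$\|\max(\tilde v_i,r_+)-\max(v_i,r_+)\|_\infty+\sup_{[r_+,1]}|\tilde F_i-F_i|\le C\varepsilon^\gamma\quad\text{for all }i.$$
*In particular, any admissible market with the same $L$ winning-bid distributions has the same number of bidders and the same value distributions on $[r_+,1]$.*

This suggests fitting a market to the data and optimizing its revenue.

> **Algorithm 1.** Reserve optimization from a local experiment.
>
> **Input:** window $I$, class $\mathcal M$, integers $L$ and $N$.
>
> 1. Draw $r_1,\dots,r_L$ independently and uniformly from $I$.
> 2. Run $N$ auctions at each $r_l$ and form the empirical distribution function of the winning bid.
> 3. Choose $\hat{\mathbf v}\in\mathcal M$ that minimizes, up to $N^{-1/2}$, the largest sup-distance between its winning-bid distributions and these $L$ functions.
> 4. Output $\hat r\in[r_+,1)$ that maximizes the revenue $\hat\mu$ of $\hat{\mathbf v}$ up to $N^{-1/2}$.

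To pass from values to revenue, we need to know how far an equilibrium can move. The following bounds hold for all markets, admissible or not.

**Proposition 3.2.** *Let $\mathbf v$ and $\tilde{\mathbf v}$ have the same number of bidders, and let $\varepsilon\ge0$.*

*(a) If $\max(v_i,r)\le\max(\tilde v_i,\tilde r)+\varepsilon$ for all $i$, then $\beta(r)\le\tilde\beta(\tilde r)+\varepsilon$.*

*(b) If $|\max(v_i,r)-\max(\tilde v_i,r)|\le\varepsilon$ for all $i$, then $\tilde E(r)\le E(r)+2\varepsilon/F(r)$.*

*(c) If $0<r<r'<\min_i\bar v_i$, then $F(r)^2(r'-r)\le\beta(r')-\beta(r)\le r'-r$ and $\mu(r)\le\mu(r')+r'F(r')$.*

**Corollary 3.3.** *Let $\mathbf v\in\mathcal M$ be separating and $L\ge2n+1$. For almost every draw of reserves and every $\gamma\in(0,1)$, there are $C,\varepsilon_0>0$ with the following property. Let $\delta\in(0,1)$ and suppose $\varepsilon_N:=3\sqrt{\log(2L/\delta)/N}\le\varepsilon_0$. Then with probability at least $1-\delta$, the market $\hat{\mathbf v}$ has $n$ bidders and, after relabeling, each of*
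$$\max_i\sup_{[r_+,1]}|\hat F_i-F_i|,\qquad\sup_{r\ge r_+}|\hat\mu(r)-\mu(r)|,\qquad\sup_{r\ge r_+}\mu(r)-\mu(\hat r)$$
*is at most $C\varepsilon_N^\gamma$. Against all positive reserves, $\hat r$ loses at most a further $r_+F(r_+)$.*

The last term is small when the experiment is run at a low reserve. The estimated distributions also give the revenue of a second-price auction at each reserve above the window.

### Simpler Experiments

**Proposition 3.4.** *Let $\mathbf v$ be admissible with distinct $\bar v_i$.*

*(a) For each $r\in I$, some admissible market has the same $B_r$ and a different revenue curve above $r_+$.*

*(b) In a truthful second-price auction, some market has the same price distribution at every reserve in $I$ and a different revenue curve above $r_+$. If $n\ge3$, some market that differs from $\mathbf v$ above $r_+$ has the same price distribution at every reserve.*

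## 4 Recovering the Bidders

This section breaks Theorem 3.1 into steps, which are proved in Appendix B. Fix a separating market and $L\ge 2n+1$. Write $\beta_l=\beta(r_l)$, and call the solution of (2) with $\beta=\beta_l$ *trajectory $l$*.

### 4.1 Choosing the Reserves

Each bidder must leave the top fastest on some trajectory, once types are suitably rescaled. We also need that no list of types produces a tie on every trajectory.

**Lemma 4.1.** *Almost every $(r_1,\dots,r_L)\in I^L$ has the following properties.*

*(i) There are weights $\omega_i>0$ and indices $l(i)$ such that $s_i(\beta_{l(i)})/\omega_i>s_k(\beta_{l(i)})/\omega_k$ for all $k\ne i$.*

*(ii) For every $x\in(0,\infty)^n$ there is an $l$ for which those bids $b_i(\beta_l,x_i)$ that are defined are pairwise distinct.*

### 4.2 Estimating the Market at the Top Bid

Consider a quantity $A$ that depends on $\tilde{\mathbf v}\in\mathcal M$. We call it *negligible*, and write $A\approx0$, if for each $\gamma<1$ there are $C,\varepsilon_0>0$ such that $|A|\le C\varepsilon^\gamma$ whenever $0<\varepsilon\le\varepsilon_0$ and $\operatorname{dist}(\tilde{\mathbf v},\mathbf v)\le\varepsilon$. For functions we use the supremum norm on the stated interval. Constants never depend on $\tilde{\mathbf v}$ or $\varepsilon$.

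**Lemma 4.2.** *Fix $l$ and $0<T<\beta_l-r_l$. Then $\tilde\beta_l-\beta_l\approx0$, and every derivative of $\tilde X-X$ is negligible on $[0,T]$. For small $\varepsilon$, the $\tilde\sigma_i$ and $\tilde u_i$ are uniformly bounded there.*

The Taylor coefficients of $X$ at $0$ are rational functions of the top bid, with one pole for each bidder. This lets us separate the bidders' own coefficients.

**Lemma 4.3.** *For almost every choice of reserves, $\tilde{\mathbf v}$ has $n$ bidders when $\varepsilon$ is small. They can be labeled so that $e_i=\tilde v_i-v_i$ satisfies $e_i^{(j)}(0)\approx0$ for all $i$ and $j\ge0$.*

### 4.3 Estimating the Market Below the Top Bid

Taylor coefficients do not determine a smooth function. The next inequality supplies the rest: along a trajectory, one bidder's error is controlled by the errors of the others.

**Lemma 4.4.** *On trajectory $l$, for $0\le t\le T<\beta_l-r_l$, each $i$ and small $\varepsilon$,*
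$$|e_i(\sigma_i(t))|\le C\Big(\eta+\sum_{k\ne i}|e_k(\sigma_k(t))|+\sum_k\int_0^t|e_k(\sigma_k(\tau))|\,d\tau\Big),\qquad\eta\approx0. \tag{3}$$

By Lemma 4.1(i), inequality (3) bounds the error at one scale near the top by the error at a smaller scale. Errors can therefore grow only polynomially away from the top, where they are negligible to every order.

**Lemma 4.5.** *There is an $x>0$ such that every $e_i$ is negligible on $[0,x]$.*

Lemma 4.1(ii) then lets us extend the recovered range one bidder at a time.

**Lemma 4.6.** *If $v_i(x)>\max_lr_l$, then $e_i\approx0$ on $[0,x]$.*

# Appendix

## A From Values to Equilibrium Bids

### A.1 Two inequalities

A bid just above $r$ wins with probability at least $F(r)$. Hence, at every bid $b>r$ that bidder $i$ makes,
$$\phi_i(b)-b\ge F(r)\,(\phi_i(b)-r). \tag{4}$$
We also need that, for all $i$ and all $b>r$,
$$(\phi_i(b)-b)\,(\log H_i)'(b)\le1. \tag{5}$$

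Write $B=B_r$ and $\beta=\beta(r)$. By (1), only the case $G_i(b)=1$, $b<\beta$, $\bar v_i>r$ needs proof. There (5) says that $\bar v_i\le\psi(b):=b+1/(\log B)'(b)$.

Consider an interval on which exactly $m$ bidders have $G_k<1$. Summing (1) over them gives $(\log B)'=\frac1{m-1}\sum u_k$, where $u_k=1/(\phi_k-b)\le(\log B)'$. Since $u_k'\le u_k^2$, we get $(\log B)''\le((\log B)')^2$. So $\psi$ is nondecreasing on the interval.

Now suppose bidder $k$'s highest bid $\bar b_k$ is below $\beta$. Its top type gains nothing by bidding slightly more, so $\bar v_k\le\psi(\bar b_k+)$. If $\bar b_k>r$, then $u_k\le(\log B)'$ gives $\psi(\bar b_k-)\le\bar v_k$. Thus $\psi$ is nondecreasing throughout, and (5) follows.

### A.2 Proof of Proposition 3.2

Let $\mathbf v$ face reserve $r$ and let $\tilde{\mathbf v}$ face reserve $\tilde r$, with top bids $\beta$ and $\tilde\beta$.

**Lemma A.1.** *Suppose $\max(\tilde v_i,\tilde r)\ge v_i-\varepsilon$ for all $i$. Let $\varepsilon'>\varepsilon$, $\kappa\ge0$ and*
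$$S(b)=b-\varepsilon'+\kappa/B(b).$$
*Suppose $r\le b_0<\beta$, $S>\tilde r$ on $(b_0,\beta]$, and $S(\beta)>\tilde\beta$. Then $H_k\le\tilde H_k\circ S$ for all $k$, and $B\le\tilde B\circ S$, on $[b_0,\beta]$.*

*Proof.* By (1), at least two bidders bid up to $\beta$. So just below $\beta$ we have $H_k<1=\tilde H_k\circ S$ for all $k$. Suppose equality holds for some $k$ somewhere in $(b_0,\beta)$, and let $b$ be the largest such point. Since $\prod_kH_k=B^{n-1}$, we have $B(b)\le\tilde B(S(b))$.

We claim that some $i$ satisfies
$$H_i(b)=\tilde H_i(S(b)),\qquad G_i(b)\le\tilde G_i(S(b)),\qquad G_i(b)<1.$$
If $B(b)<\tilde B(S(b))$, any index with equality works, because $G_i=B/H_i$. Otherwise equality holds for all indices, and we take any $i$ with $G_i(b)<1$. For this $i$ the hypothesis gives
$$\max(\tilde\phi_i(S(b)),\tilde r)\ge\phi_i(b)-\varepsilon .$$

Put $z=\phi_i(b)-b>0$. To the right of $b$ we have $\tilde H_i\circ S>H_i$. Hence $S'(b)>0$ and, by (1), $S'(b)(\log\tilde H_i)'(S(b))\ge1/z$. Using (5) in the second market and $S(b)>\tilde r$, we get
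$$\max(\tilde\phi_i(S(b)),\tilde r)\le S(b)+zS'(b)=\phi_i(b)-\varepsilon'+\frac{\kappa}{B(b)}\big(1-z(\log B)'(b)\big).$$
The last term is nonpositive, because $(\log B)'\ge(\log H_i)'=1/z$. This contradicts $\varepsilon'>\varepsilon$. The endpoints follow by continuity, and the claim for $B$ by taking products. ∎

By Fact 2.1 we may fix $k$ with $\tilde H_k(\tilde r)=\prod_{j\ne k}\tilde F_j(\tilde r)$.

*Part (a).* The hypothesis gives $r\le\tilde r+\varepsilon$ and $\tilde F_j(\tilde r)\le F_j(\tilde r+\varepsilon)$. Suppose $\beta-\varepsilon'>\tilde\beta$ for some $\varepsilon'>\varepsilon$. The lemma with $\kappa=0$ and $b_0=\tilde r+\varepsilon'$ gives
$$\prod_{j\ne k}F_j(b_0)\le H_k(b_0)\le\tilde H_k(\tilde r)\le\prod_{j\ne k}F_j(\tilde r+\varepsilon).$$
As $H_k(b_0)<1$, some factor on the left is below $1$. That factor strictly exceeds its counterpart on the right, a contradiction.

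*Part (b).* By (a), $\tilde\beta\le\beta+\varepsilon$, which settles the case $\beta=r$. Otherwise take $\kappa=2\varepsilon'$ and $b_0=r$. The lemma gives $\tilde B(b+2\varepsilon'/F(r))\ge B(b)$ for $b\ge r$. Integrate and let $\varepsilon'\downarrow\varepsilon$.

*Part (c).* Part (a) gives $0\le\beta(r')-\beta(r)\le r'-r$. For the sharper lower bound, take $\tilde{\mathbf v}=\mathbf v$, $\tilde r=r'$, $\varepsilon=0$ and $\kappa=\beta(r')-\beta(r)+2\varepsilon'$. Let $b_0\ge r$ be minimal with $S>r'$ on $(b_0,\beta]$. Then $S(b_0)\ge r'$, so $\kappa\ge F(r)(r'-b_0)$.

It remains to show that $r'-b_0\ge F(r)(r'-r)$, which is clear if $b_0=r$. Otherwise $S(b_0)=r'$, and the lemma gives $H_k(b_0)\le\prod_{j\ne k}F_j(r')$. So $\phi_j(b_0)\le r'$ for some $j$, and (4) gives $b_0-r\le(1-F(r))(r'-r)$. Now let $\varepsilon'\downarrow0$.

Finally, apply the lemma with the two reserves exchanged, $\kappa=\varepsilon=0$, $b_0=r'$ and $\varepsilon'$ small. This gives $B_r\ge B_{r'}$ on $[r',1]$. Hence $\mu(r)\le r'+E(r')=\mu(r')+r'F(r')$. ∎

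### A.3 Proof of Lemma 2.3

*All bidders reach the top bid.* All $s_i(\beta)$ are positive exactly when $\sum_k(\min_i\bar v_i-\beta)/(\bar v_k-\beta)>n-1$. This persists as $\beta$ decreases from $\beta(r_+)$.

Suppose only $m<n$ bidders reach $\beta=\beta(r)$, and put $\Lambda=(\log B)'(\beta-)$. Their $p_k$ are at most $\Lambda$ and sum to $(m-1)\Lambda$. By (5), the other $p_k$ are at least $\Lambda$. Hence $\sum_kp_k\le(n-1)\max_kp_k$, contradicting $\min_i s_i>0$. So all bidders reach $\beta$, and (1) is equivalent to (2) on $[0,\beta-r)$. This interval is maximal because $\phi_i(r)=r$ for some $i$.

*Monotonicity.* Take any $\beta\le\beta(r)$. Suppose $\dot\sigma_i$ is the first derivative to reach zero. At that time $u_i=\dot X=\max_ku_k$, and
$$\ddot\sigma_i=\Big(u_i^2-\frac1{n-1}\sum_ku_k^2\Big)+\frac1{n-1}\sum_ku_k^2|v_k'|\dot\sigma_k>0,$$
which is impossible at a first zero.

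*Range.* Let $[0,t^*)$ be the maximal interval. If every $\sigma_i$ is unbounded, we are done. Suppose some $\sigma_i$ is bounded. Since $\dot\sigma_k\le\dot\sigma_i$ whenever $v_k(\sigma_k)\le v_i(\sigma_i)$, all $\sigma_k$ are bounded. As $u_k\le\dot X$, every $u_k$ is integrable, and $u_k\ge1/(1-\beta+t)$ forces $t^*<\infty$.

By maximality, some $1/u_k$ tends to $0$. If another $1/u_j$ did not, then $\dot\sigma_k\le u_j$ would be bounded. This would give $1/u_k=O(t^*-t)$, contradicting integrability. So all values $v_k(\sigma_k)$ tend to $w=\beta-t^*>0$.

Such a solution is the equilibrium for reserve $w$. Indeed, the derivative of $\log((v-b)H_i(b))$ is $1/(\phi_i(b)-b)-1/(v-b)$, which has the sign of $v-\phi_i(b)$. Thus $\beta(w)=\beta\le\beta(r)$, and Proposition 3.2(a,c) gives $w\le r$. ∎

## B Omitted Proofs

By Proposition 3.2(c), the map $r\mapsto\beta(r)$ is bi-Lipschitz on $I$. It therefore suffices to prove "almost every" statements for $(\beta_1,\dots,\beta_L)$.

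### B.1 Proof of Lemma 4.1

(i) Put $a_{lk}=\log s_k(\beta_l)$ for $l,k\le n$. For $i\ne k$, the rational function $s_i/s_k$ is nonconstant: it tends to $1$ at $-\infty$, while $s_i-s_k=p_k-p_i\ne0$. So the sums $\sum_la_{l,\pi(l)}$, over permutations $\pi$, are distinct analytic functions of $(\beta_1,\dots,\beta_n)$. Almost everywhere one of them is strictly largest. Renumber the reserves so that it belongs to the identity.

Give the arc $i\to k$ length $a_{ii}-a_{ik}$. Every cycle has positive length, and this remains true after shortening each arc by a small $\xi>0$. Let $\log\omega_i$ be the resulting shortest-path distance from $i$ to vertex $1$. Then $\log\omega_i-\log\omega_k\le a_{ii}-a_{ik}-\xi$, which is (i) with $l(i)=i$.

(ii) Let $\Delta(\beta,x)=b_i(\beta,x_i)-b_j(\beta,x_j)$, a smooth function on an open subset of $\beta(I)\times(0,\infty)^n$. The market is separating, so every zero of $\Delta$ satisfies $\partial_\beta^{m-1}\Delta=0\ne\partial_\beta^m\Delta$ for some $m\ge1$. By the implicit function theorem, the zeros for all pairs $i\ne j$ are covered by countably many smooth graphs $\beta=g(x)$.

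A tuple violating (ii) has the form $(g_1(x),\dots,g_L(x))$ for some of these graphs. Such tuples lie in countably many smooth images of open subsets of $\mathbb R^n$. They form a null set because $L>n$. ∎

### B.2 Proof of Lemma 4.2

Write $r=r_l$. Since $B_r(0)=F(r)$, we have $\tilde F(r)\ge F(r)/2$ for small $\varepsilon$. In both markets $u_i\ge1$, so $X(t)\ge t$. Comparing the two distribution functions at the smaller top bid gives $|\tilde\beta_l-\beta_l|\le-\log(1-\varepsilon)$.

On $[0,T]$ we have $\tilde\sigma_i\le-\log\tilde F(r)$, and (4) bounds $\tilde u_i$. Repeated differentiation of (2) now bounds each derivative of $\tilde X$. These bounds do not depend on the number $\tilde n$ of bidders, because $\frac1{\tilde n-1}\sum_k|y_k|\le2\max_k|y_k|$ for any numbers $y_k$.

The function $g=\tilde X-X$ is $O(\varepsilon)$ on $[0,T]$ and bounded in every $C^q[0,T]$. The interpolation inequality
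$$\|g^{(j)}\|_\infty\le C_q\|g\|_\infty^{1-j/q}\|g\|_{C^q}^{j/q},$$
with $q$ arbitrarily large, finishes the proof. ∎

### B.3 Proof of Lemma 4.3

*Number of bidders and highest values.* Assume the $\beta_l$ are distinct. Let $\nu=\frac1{n-1}\sum_i\delta_{\bar v_i}$, and define $\tilde\nu$ likewise. By (4), for small $\varepsilon$ both measures are supported in a fixed compact interval to the right of all $\beta_l$. On trajectory $l$ we have $\dot X(0)=\int(w-\beta_l)^{-1}d\nu(w)$. Lemma 4.2 and partial fractions therefore give
$$\int\frac{P(w)}{\prod_{l=1}^{2n+1}(w-\beta_l)}\,d(\tilde\nu-\nu)(w)\approx0 \tag{6}$$
for each fixed polynomial $P$ of degree at most $2n$.

The denominator is positive. Taking $P=\prod_i(w-\bar v_i)^2$ shows that every weak limit of $\tilde\nu$ as $\varepsilon\to0$ is supported on the $\bar v_i$. Lagrange polynomials then show that the limit is $\nu$. The total masses give $\tilde n/(\tilde n-1)\to n/(n-1)$, so $\tilde n=n$ for small $\varepsilon$. Exactly one atom of $\tilde\nu$ then lies near each $\bar v_i$, which fixes the labeling.

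Now take $P=(w-\bar v_i)\prod_{k\ne i}(w-\bar v_k)^2$ in (6). This bounds $|e_i(0)|$ by a negligible term plus $C\max_ke_k(0)^2$. Since all $e_k(0)\to0$, we obtain $e_i(0)\approx0$.

*Higher coefficients.* Let $v_{i,j}=v_i^{(j)}(0)/j!$. Since $\sigma_i(t)=s_it+O(t^2)$, equation (2) shows that, for $j\ge1$, the coefficient of $t^j$ in $\dot X$ is
$$-\frac1{n-1}\sum_iv_{i,j}\,p_i^2s_i^j+R_j. \tag{7}$$
Here $R_j$ is a polynomial in the $p_k$ and the $v_{k,m}$ with $m<j$.

If $m$ analytic functions on an interval are linearly independent, their evaluation matrix at almost every $m$-tuple of points is invertible. Suppose, then, that the $n$ functions $p_i^2s_i^j$ of $\beta$ are independent. Lemma 4.2 and (7) give $\tilde v_{i,j}-v_{i,j}\approx0$ once this is known at lower orders. The induction discards only countably many null sets of reserves.

For $n\ge3$, the function $p_i^2s_i^j$ has a pole of order $j+2$ at $\bar v_i$ and of order $j$ at every other $\bar v_k$. Independence follows.

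For $n=2$, the functions are $p_1^2p_2^j$ and $p_2^2p_1^j$, which are independent unless $j=2$. We treat orders two and three together. Put $c_i=-v_{i,1}>0$ and let $\partial=-\partial/\partial v_{1,2}$. From $\dot\sigma_1=u_2$ and $\dot\sigma_2=u_1$ we get
$$\partial u_1=u_1^2\sigma_1^2+O(t^4),\qquad\partial u_2=\tfrac13c_2p_1^2p_2^4\,t^3+O(t^4).$$
The coefficient of $t^3$ in $\dot X$ is thus affine in $(v_{1,2},v_{2,2},v_{1,3},v_{2,3})$. Up to sign, its four multipliers are
$$p_1^2p_2^2\Big[(2c_1+c_2)p_1p_2-2p_1-p_2+\tfrac13c_2p_2^2\Big],$$
the same expression with indices exchanged, $p_1^2p_2^3$, and $p_1^3p_2^2$.

Only the first has a fourth-order pole at $\bar v_2$, and only the second has one at $\bar v_1$. The four functions are therefore independent. Since $L\ge4$, all four coefficient differences are negligible, and the induction resumes at $j=4$. ∎

### B.4 Proof of Lemma 4.4

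Let $d_k=\tilde\sigma_k-\sigma_k$ and $\eta=|\tilde\beta_l-\beta_l|+\sup_{[0,T]}|\dot{\tilde X}-\dot X|$. By (2),
$$\tilde u_k-u_k=-u_k\tilde u_k\big[e_k(\sigma_k)+O(|d_k|+\eta)\big],\qquad\dot d_k=O(\eta)-(\tilde u_k-u_k).$$
Gronwall's inequality gives $|d_k(t)|\le C(\eta+\int_0^t|e_k(\sigma_k)|)$. We also have $\sum_k(\tilde u_k-u_k)=O(\eta)$ and $1\le u_k\tilde u_k\le C$. Isolating the term $k=i$ in this sum gives (3). ∎

### B.5 Proof of Lemma 4.5

Recall that $\dot\sigma_k(0)=s_k$. By Lemma 4.1(i) there is a $\rho\in(0,1)$ such that, on trajectory $l(i)$ and for small $t$,
$$\frac{\sigma_k(t)}{\omega_k}\le\rho\,\frac{\sigma_i(t)}{\omega_i}\quad(k\ne i),\qquad t\le C\sigma_i(t).$$
Put $W(y)=\max_i\sup_{[0,\omega_iy]}|e_i|$. Applying (3) to each bidder $i$ on trajectory $l(i)$ gives
$$W(y)\le C\big(\eta+W(\rho y)+yW(y)\big)$$
for small $y$. We absorb the last term into the left side. There are then $y_0>0$ and $a>0$ with
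$$W(y)+\eta\le\rho^{-a}\big(W(\rho y)+\eta\big)\qquad(y\le y_0).$$
Iterating $m$ times, $W(y_0)\le\rho^{-am}(W(\rho^my_0)+\eta)$.

For each integer $q\ge1$, Taylor's theorem and Lemma 4.3 give $W(y)\le\eta_q+C_qy^q$ on $[0,y_0]$, where $\eta_q\approx0$. Choose $m$ with $\rho\varepsilon^{1/q}<\rho^m\le\varepsilon^{1/q}$. Then
$$W(y_0)\le C_q\,\varepsilon^{-a/q}(\eta+\eta_q+\varepsilon).$$
The exponent $a$ does not depend on $q$. Taking $q$ arbitrarily large proves $W(y_0)\approx0$. ∎

### B.6 Proof of Lemma 4.6

Let $x_i$ be the supremum of those $x\le v_i^{-1}(r_-)$ for which $e_i\approx0$ on $[0,x]$. By Lemma 4.5, $x_i>0$. It suffices to show that $v_i(x_i)\le\max_lr_l$ for all $i$.

Suppose not. Then on every trajectory at least one of the bids $b_k(\beta_l,x_k)$ is defined. Take $l$ from Lemma 4.1(ii), and let $i$ have the unique highest of these bids. There is then a $T<\beta_l-r_l$ with
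$$\sigma_i(T)>x_i,\qquad\sigma_k(T)<x_k\quad(k\ne i).$$
On $[0,T]$, all terms of (3) with $k\ne i$ are negligible. Gronwall's inequality shows that $e_i(\sigma_i(\cdot))$ is negligible there too. Hence $e_i\approx0$ on $[0,\sigma_i(T)]$. Since $v_i(\sigma_i(T))>r_l>r_-$, this contradicts the definition of $x_i$. ∎

### B.7 Proofs of Theorem 3.1 and Corollary 3.3

For each $i$, choose $x$ with $\max_lr_l<v_i(x)<r_+$. By Lemma 4.6, $\eta=\sup_{[0,x]}|e_i|$ is negligible. For small $\varepsilon$, both $v_i$ and $\tilde v_i$ are below $r_+$ beyond $x$. This proves the bound on the truncated values. It also gives
$$F_i(w-\eta)\le\tilde F_i(w)\le F_i(w+\eta)\qquad(w\ge r_+).$$
Since $F_i$ is Lipschitz on $[r_-,\infty)$, the bound on distributions follows. For the last sentence of the theorem, note that every admissible market lies in some class $\mathcal M$, and let $\varepsilon\downarrow0$.

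For the corollary, the Dvoretzky–Kiefer–Wolfowitz inequality [14] says that an empirical distribution function from $N$ samples has sup-error above $y$ with probability at most $2e^{-2Ny^2}$. A union bound and the triangle inequality give $\operatorname{dist}(\hat{\mathbf v},\mathbf v)\le\varepsilon_N$ with probability at least $1-\delta$.

Theorem 3.1 then controls the value distributions and the demand component. Proposition 3.2(b), applied in both directions, controls the bidding component uniformly for $r\ge r_+$. The bound for $\hat r$ follows. The comparison with lower reserves is Proposition 3.2(c) with $r'=r_+$. ∎

### B.8 Proof of Theorem 2.5

*The set is a $G_\delta$.* Distinctness of the $\bar v_i$ is an open condition. For each integer $m$, consider the admissible markets with a zero of infinite order at some $(\beta(r),x_i,x_j)$ satisfying
$$r\in[r_-+\tfrac1m,r_+-\tfrac1m],\qquad x_i,x_j\ge\tfrac1m,\qquad v_i(x_i),v_j(x_j)\ge r+\tfrac1m .$$
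This set is relatively closed, by compactness, Proposition 3.2(a), and the continuous dependence of solutions of (2) and their derivatives on the market. Every zero of infinite order is caught by some $m$.

*Ties in analytic markets.* Let $\mathbf v$ be analytic and admissible with distinct $\bar v_i$. Suppose $b_i(\cdot,x_i)-b_j(\cdot,x_j)$ has a zero of infinite order at $\beta_0\in\beta(I)$. By Lemma 2.3, this function is defined and analytic on $(-\infty,\beta_0]$, so it vanishes identically there.

Put $\beta=-1/a$ and $y=1+at$. Equation (2) becomes
$$\frac{d\sigma_k}{dy}=\frac1{n-1}\sum_m\frac1{y+w_m(\sigma_m)}-\frac1{y+w_k(\sigma_k)},\qquad\sigma_k(1)=0, \tag{8}$$
with $w_k=av_k$. At $a=0$ all $\sigma_k$ coincide, so $x_i=x_j=:x$.

For an analytic function $h$, take $w_k=av_k+ch$ in (8). Let $\Psi(a,c)$ be the value of $\sigma_j-\sigma_i$ when $\sigma_i=x$. This function is analytic near $(0,0)$, and $\Psi(0,c)=0$ by symmetry.

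We compute $\Psi_a(0,c)$, using the common type $\sigma$ of the symmetric solution as the variable. Write $y+ch(\sigma)=e^{(n-1)\sigma}Z(\sigma)$. Then (8) gives
$$Z(\sigma)=1+c\,h(0)+c\int_0^\sigma h'(\tau)e^{-(n-1)\tau}d\tau .$$
Define
$$K(\sigma)=\int_0^\sigma(v_j-v_i)(\tau)\,e^{-(n-1)\tau}d\tau .$$
The variation $D=\partial_a(\sigma_j-\sigma_i)$ satisfies $D'=(n-1)(K'+Z'D)/Z$ and $D(0)=0$. Hence
$$\Psi_a(0,c)=(n-1)Z(x)^{n-1}\int_0^xZ^{-n}\,dK. \tag{9}$$
The tie makes $\Psi(a,0)$ vanish for small $a>0$, so $K(x)=0$. This is impossible if $v_1>\dots>v_n$, which proves the second claim of the theorem.

*Density.* Analytic markets with distinct $\bar v_i$ are dense: approximate each $-\log v_i$ by a polynomial with positive derivative on $[0,\infty)$. Fix an admissible market of this kind. For each pair $i\ne j$ we have $K'(0)\ne0$, so $K$ has at most countably many zeros $x>0$. At such a zero, (9) and integration by parts give
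$$\Psi_{ac}(0,0)=n(n-1)\int_0^xK(\sigma)h'(\sigma)e^{-(n-1)\sigma}d\sigma .$$
Take $h(\sigma)=e^{-\theta\sigma}$. The Laplace transform of $K\mathbf 1_{[0,x]}$ is a nonzero entire function. So one $\theta>0$ makes all of these countably many numbers nonzero.

For small $\lambda>0$, the market $(v_k+\lambda h)_k$ is analytic and admissible, and it has the same functions $K$. If it is not separating, then $\Psi(a,\lambda a)\equiv0$ for some pair and some zero $x$ of $K$. The coefficient of $a^2$ gives
$$\tfrac12\Psi_{aa}(0,0)+\lambda\Psi_{ac}(0,0)=0 .$$
This excludes at most countably many $\lambda$, so separating markets are dense. ∎

### B.9 Proof of Proposition 3.4

(a) Let bidder $1$ have the largest $\bar v_i$. Take a nonzero smooth bump $\chi(t)\ge0$, supported at positive times so small that $v_1(\sigma_1(t))>\max_{k\ne1}\bar v_k$. Put $\tilde\sigma_1=\sigma_1+\lambda\chi$ and $\tilde\sigma_2=\sigma_2-\lambda\chi$. For $k=1,2$, define
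$$\tilde v_k(\tilde\sigma_k(t))=\beta-t+\frac1{\dot X(t)-\dot{\tilde\sigma}_k(t)},$$
and leave all other values unchanged.

For small $\lambda\ne0$ this is an admissible market. The new functions solve (2) and all values tend to $r$, so by Appendix A.3 they form its equilibrium. Their sum is still $X$, so $B_r$ is unchanged.

Let $w=v_1(\sigma_1(t))$ at a maximum point $t$ of $\chi$. Then $\tilde F_1(w)=e^{-\lambda\chi(t)}F_1(w)$. At reserve $w$ only bidder $1$ can bid, so revenue is $w(1-F_1(w))$. It therefore differs between the two markets.

(b) In a second-price auction with reserve $r$, there is no sale with probability $F(r)$. On $[r,1]$, the price has distribution function
$$F^{(2)}=F\cdot\Big(1+\sum_i(1/F_i-1)\Big),$$
and revenue is $r(1-F(r))+\int_r^1(1-F^{(2)})$.

The map $(F_1,\dots,F_n)\mapsto(F,F^{(2)})$ has rank two wherever its arguments are not all equal. They are not all equal on a short interval above $r_+$ and just below $\min_i\bar v_i$. By the implicit function theorem, a small smooth perturbation of the $F_i$ supported in that interval can change $F$ while preserving $F^{(2)}$. This proves the first claim. If $n\ge3$, the fibers have positive dimension, so a nontrivial perturbation can preserve both functions. This proves the second. ∎
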